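# A short proof that compressed decentralized learning with error feedback matches centralized performance under a small-gain condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—DEF-ATC is a decentralized learning strategy that combines differential quantization with error feedback. Nassif, Carpentiero, Vlaski, Matta and Sayed stated, with the proof omitted, that its steady-state mean-square deviation equals that of centralized learning to first order in the step-size $\mu$. We give a short, self-contained proof under a small-gain condition on the compression loop. The setting is theirs: smooth convex risks with a strongly convex average, unbiased compressors with absolute noise variance $O(\mu^2)$, and gradient noise that obeys the usual moment and smoothness conditions and is uncorrelated across agents. Some correction to the original statement is unavoidable. For every damping coefficient $\zeta<2^{-5/4}$, we exhibit a network that meets all of its hypotheses and diverges. When $\zeta\ge 2^{-5/4}$, or when there is no relative compression noise, those hypotheses imply ours. For agents that compress independently, our condition is also necessary: whenever it fails, the formula fails on a quadratic problem.**

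***Index Terms*—Error feedback, differential quantization, decentralized learning, steady-state performance, small-gain condition.**

## I. Introduction

Agents that learn from streaming data can do without a fusion center by exchanging estimates with their neighbors [2], [3]. The resulting traffic is often reduced by compression, and two devices limit the loss of accuracy. *Differential quantization* encodes only the change in an estimate [4], [5]. *Error feedback* adds the part lost in one message to the next [6], [7]. The *DEF-ATC (Differential Error Feedback – Adapt Then Combine)* strategy [8] uses both.

The main theorem of [1] asserts that, with $K$ agents and step-size $\mu$, the first-order mean-square deviation (MSD) of DEF-ATC is

$$\mathrm{MSD}=\mu m,\qquad m\triangleq\frac1{2K}\operatorname{Tr}\Big[\Big(\sum_{k=1}^K H_k\Big)^{-1}\sum_{k=1}^K R_k\Big].\tag{1}$$

Here $H_k$ and $R_k$ are the Hessian and the gradient noise covariance of agent $k$ at the minimizer. This is also the centralized value. In place of a proof, [1] refers to the analysis of uncompressed diffusion in [2, Chaps. 9–11] and [3]. That route transforms the network to Jordan coordinates, establishes stability of its first, second and fourth moments, passes to a long-term model, and approximates the variance relation of that model.

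We know of no written proof of (1) for DEF-ATC. The work [8] bounds the mean-square error, and [9] gives convergence rates for a related exact-diffusion method. The work [5] treats differential quantization without error feedback, and its bound contains a compression loss. The work [10] obtains first-order variance expansions for uncompressed decentralized gradient descent by Markov chain methods.

In this work, we prove (1) under Property 1, Assumptions 1–3 and the small-gain Condition G below. The argument has three parts:

1. The compression errors form a martingale difference sequence, which keeps every agent within $O(\mu)$ of one centroid.
2. That centroid performs a perturbed gradient descent.
3. The centroid stays close to a linear recursion whose variance is explicit.

Only second moments of the algorithm are estimated. The proof needs no Jordan form, no fourth moments of the compressors, and no continuity of the Hessians.

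*The theorem of [1] is false as printed*, so it cannot be proved verbatim. Section IV shows that it holds for damping coefficients $\zeta\ge2^{-5/4}$ and has counterexamples for each smaller $\zeta$. It also shows that, under independent compression, our theorem covers every choice of parameters for which (1) is valid in general.

Several ingredients are borrowed. Adding the stored error to the iterate is the virtual-sequence device of [6], [7], used over networks in [8], [9]. The spectral radius of a matrix of squared $H_2$ norms is the known stability test for multiplicative noise; see [11] and its references. Comparison with a linear recursion is classical [2], [12]. What shortens the comparison here is that we truncate the noise and evaluate the Taylor remainder along the linear recursion, not along the algorithm.

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** The agents seek the minimizer $w^o\in\mathbb R^M$ of $J=\frac1K\sum_kJ_k$. We write $\widetilde w_{k,i}=w^o-w_{k,i}$. At iteration $i\ge1$, agent $k$ observes the noisy gradient

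$$g_{k,i}=\nabla J_k(w_{k,i-1})-s_{k,i}.$$

Starting from $w_{k,0}=\phi_{k,0}=z_{k,0}=0$, with fixed $\gamma,\zeta\in(0,1]$, DEF-ATC computes

$$\begin{aligned}
\chi_{k,i}&=w_{k,i-1}-\tfrac{\mu}{\zeta}g_{k,i}-\phi_{k,i-1}+z_{k,i-1},\\
z_{k,i}&=\chi_{k,i}-\mathcal C_k(\chi_{k,i}),\\
\phi_{k,i}&=\phi_{k,i-1}+\zeta\,\mathcal C_k(\chi_{k,i}),\\
w_{k,i}&=(1-\gamma)\phi_{k,i}+\gamma\textstyle\sum_\ell a_{k\ell}\phi_{\ell,i}.
\end{aligned}\tag{2}$$

The same compressed message $\mathcal C_k(\chi_{k,i})$ appears in the second and third lines. With $P=\frac1K\mathbb 1\mathbb 1^\top$, the combination matrix $A=[a_{k\ell}]$ satisfies

$$AP=PA=P,\qquad\rho(A-P)<1.\tag{3}$$

**Compression operators:** Let $\mathcal F_i$ be the history up to the end of iteration $i$. The compressors use fresh randomness at each iteration, so the expectations in (4) are conditional on $\mathcal F_{i-1}$ and the current gradients. We say that the agents *compress independently* if their messages are conditionally independent given this information.

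**Property 1.** *For constants $\beta_k,\sigma_c\ge0$ that do not depend on $\mu$,*

$$\mathbb E[x-\mathcal C_k(x)]=0,\qquad\mathbb E\|x-\mathcal C_k(x)\|^2\le\beta_k^2\|x\|^2+\sigma_c^2\mu^2.\tag{4}$$

**Notation:** Dropping the agent index stacks the $K$ vectors, and a bar denotes their average. Matrices of size $K\times K$ act blockwise on stacked vectors. We write $\|y\|_{L^2}=(\mathbb E\|y\|^2)^{1/2}$. The letter $C$ denotes constants independent of $\mu$ and of time.

## III. Mean-Square-Error Performance

### A. Mean-square-error stability

**Assumption 1.** *Each $J_k$ is convex and twice differentiable, and $0<\nu I\le\nabla^2J\le\delta I$.*

It follows that $0\le\nabla^2J_k\le K\delta I$, so each $\nabla J_k$ is Lipschitz. We take $\mu\le\min\{1,1/\delta\}$ throughout.

**Assumption 2.** *$\mathbb E[s_{k,i}|\mathcal F_{i-1}]=0$ and $\mathbb E[\|s_{k,i}\|^2|\mathcal F_{i-1}]\le C(1+\|\widetilde w_{k,i-1}\|^2)$.*

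By induction, all variables in (2) have finite second moments.

Let $D=\gamma\zeta(I-A)$ and $B=I-D$. By (3), $\rho(B-P)<1$ and $B^j-P=(B-P)^j$ for $j\ge1$. Since $DP=0$, both $B^j-P$ and $DB^j$ decay geometrically. Define

$$\Lambda_0=I+D,\qquad\Lambda_j=-D^2B^{j-1}\quad(j\ge1),$$

and introduce a $K\times K$ gain matrix $\Gamma$ and a scalar gain $\Gamma_0$:

$$\Gamma_{k\ell}=\beta_k^2\sum_{j\ge0}[\Lambda_j]_{k\ell}^2,\qquad\Gamma_0=\max_k\beta_k^2\sum_{j\ge0}\|\Lambda_j\|^2.\tag{5}$$

**Condition G.** *Either (a) the agents compress independently and $\rho(\Gamma)<1$, or (b) $\Gamma_0<1$.*

Case (b) allows the compressors to share randomness.

Set $e_i=\zeta z_i$ and $x_i=\phi_i+e_i$. From (2),

$$w_i=(I-D/\zeta)\phi_i,\qquad\zeta\chi_i=e_{i-1}-D\phi_{i-1}-\mu g_i,\qquad x_i=\phi_{i-1}+\zeta\chi_i.$$

Eliminating $\phi_{i-1}$ gives

$$x_i=Bx_{i-1}+De_{i-1}-\mu g_i,\tag{6}$$

$$\zeta\chi_i=(I+D)e_{i-1}-Dx_{i-1}-\mu g_i.\tag{7}$$

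We unroll (6) and substitute it into (7), taking stacked variables with nonpositive time index to be zero. With $Q_0=I$ and $Q_j=-DB^{j-1}$ for $j\ge1$,

$$x_i=\sum_{j\ge0}B^j(De_{i-1-j}-\mu g_{i-j}),\tag{8}$$

$$\zeta\chi_i=\sum_{j\ge0}\Lambda_je_{i-1-j}-\mu\sum_{j\ge0}Q_jg_{i-j}.\tag{9}$$

Finally, let $G_n=1+\max_{i\le n}\|g_i\|_{L^2}$.

**Lemma 1 (Agreement).** *Under Property 1, Assumptions 1–2 and Condition G, for all $k$ and $n$,*

$$\|w_{k,n}-\bar x_n\|_{L^2}\le C\mu G_n.$$

*Proof.* Consider case (a), and let $q_k=\max_{i\le n}\mathbb E\|e_{k,i}\|^2$. By unbiasedness and independence, the vectors $e_{k,i}$ are uncorrelated across both time and agents. For $i\le n$, the $k$-th block of the first sum in (9) therefore has mean square at most $\sum_{j,\ell}[\Lambda_j]_{k\ell}^2q_\ell$. The second term of (9) has $L^2$ norm at most $C\mu G_n$.

Fix $\varepsilon>0$ with $(1+\varepsilon)\rho(\Gamma)<1$. Property 1 and the inequality $\|a+b\|^2\le(1+\varepsilon)\|a\|^2+(1+1/\varepsilon)\|b\|^2$ give, entrywise,

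$$q\le(1+\varepsilon)\Gamma q+C\mu^2G_n^2\mathbb 1.\tag{10}$$

The Neumann series for $(I-(1+\varepsilon)\Gamma)^{-1}$ has nonnegative entries, so $q_k\le C\mu^2G_n^2$.

In case (b), take the scalar $q=\max_{i\le n}\mathbb E\|e_i\|^2$. Orthogonality in time bounds the mean square of the first sum in (9) by $q\sum_j\|\Lambda_j\|^2$. The same argument then applies with $\Gamma_0$ in place of $\Gamma$.

In both cases, $\|e_i\|_{L^2}\le C\mu G_n$ for $i\le n$. Multiplying (8) by $I-P$ replaces $B^j$ by the summable sequence $B^j-P$. Hence $\|(I-P)x_n\|_{L^2}\le C\mu G_n$. The claim follows from

$$w_n-Px_n=(I-D/\zeta)\big((I-P)x_n-e_n\big).\qquad\square$$

Since $PD=0$, averaging (6) removes the compression error. The centroid error $c_i=\bar x_i-w^o$ thus obeys

$$c_i=T(c_{i-1})+\mu b_{i-1}+\mu\bar s_i,\tag{11}$$

where

$$T(y)=y-\mu\nabla J(w^o+y),\qquad b_i=\frac1K\sum_k\big[\nabla J_k(\bar x_i)-\nabla J_k(w_{k,i})\big].$$

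Assumption 1 shows that $T$ is $(1-\mu\nu)$-Lipschitz, with $T(0)=0$. Lemma 1 gives $\|b_i\|_{L^2}\le C\mu G_i$.

We will use the following estimate three times. Suppose that $y_i=a+\mu b+\mu\eta$, where $a$ and $b$ are $\mathcal F_{i-1}$-measurable, $\|a\|\le(1-\mu\nu)\|y_{i-1}\|$, and $\mathbb E[\eta|\mathcal F_{i-1}]=0$. By orthogonality and convexity of the square,

$$\mathbb E\|y_i\|^2\le(1-\mu\nu)\mathbb E\|y_{i-1}\|^2+\frac\mu\nu\mathbb E\|b\|^2+\mu^2\mathbb E\|\eta\|^2.\tag{12}$$

**Lemma 2 (Stability).** *Under the hypotheses of Lemma 1, for sufficiently small $\mu$,*

$$\sup_nG_n\le C,\qquad\limsup_{i\to\infty}\mathbb E\|\widetilde w_{k,i}\|^2\le C\mu.$$

*Proof.* The noise $s_i$ is orthogonal to the true gradients, so $\mathbb E\|\bar s_i\|^2\le\mathbb E\|g_i\|^2\le G_i^2$. Applying (12) to (11) yields

$$\mathbb E\|c_i\|^2\le(1-\mu\nu)\mathbb E\|c_{i-1}\|^2+C\mu^2G_i^2.$$

Iterating and using Lemma 1, we obtain

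$$\mathbb E\|\widetilde w_{k,n}\|^2\le2(1-\mu\nu)^n\|w^o\|^2+C\mu G_n^2.\tag{13}$$

Assumptions 1–2 also give $\mathbb E\|g_{k,i}\|^2\le C(1+\mathbb E\|\widetilde w_{k,i-1}\|^2)$. Consequently $G_n^2\le C+C\mu G_n^2$, which bounds $G_n$ once $C\mu\le1/2$. The second claim now follows from (13). $\square$

### B. Mean-square-error performance

**Assumption 3.** *Given $\mathcal F_{i-1}$, the noises $s_{k,i}$ are uncorrelated across agents, have covariances $R_{k,i}(w_{k,i-1})$, and satisfy*

$$\mathbb E[\|s_{k,i}\|^4|\mathcal F_{i-1}]\le C(1+\|\widetilde w_{k,i-1}\|^4).$$

*Moreover, $R_{k,i}(w^o)$ tends to a constant matrix $R_k$ as $i\to\infty$. For some $r,\theta>0$,*

$$\|R_{k,i}(w)-R_{k,i}(w^o)\|\le C\|w-w^o\|^\theta\quad\text{whenever }\|w-w^o\|\le r.$$

If the functions $R_{k,i}$ are random, these requirements hold almost surely. Decreasing $\theta$ preserves the last one, so we may assume $\theta\le2$.

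Assumptions 1–3 are taken from [1], with two conventions of [2] made explicit. First, we condition on the whole past. This agrees with conditioning on $\phi_{i-1}$, as [1] does, when the data are independent over time. Second, the noises are uncorrelated across agents. This is implicit in (1), which contains no cross-covariances. The additional smoothness assumption on the risks in [1] is not needed.

**Theorem 1 (Mean-square-error performance).** *Consider algorithm (2) with $A$ satisfying (3). Under Property 1, Assumptions 1–3 and Condition G, every agent satisfies*

$$\limsup_{i\to\infty}\Big|\mathbb E\|\widetilde w_{k,i}\|^2-\mu m\Big|=o(\mu)\qquad(\mu\to0),$$

*where $m$ is given by (1) with $H_k=\nabla^2J_k(w^o)$. In particular,*

$$\mathrm{MSD}\triangleq\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac1{\mu K}\sum_k\mathbb E\|\widetilde w_{k,i}\|^2=\mu m.$$

*Proof.* Put $H=K^{-1}\sum_kH_k$ and $R=K^{-2}\sum_kR_k$, so that $m=\frac12\operatorname{Tr}(H^{-1}R)$. Let $\mathbb I_{k,i}$ be the indicator of the event $\|\widetilde w_{k,i-1}\|\le r$, and define

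$$\hat s_i=\frac1K\sum_k\mathbb I_{k,i}s_{k,i},\qquad u_i=(I-\mu H)u_{i-1}+\mu\hat s_i,\qquad u_0=0.$$

*Step 1: Moments of $u_i$.* The indicators are $\mathcal F_{i-1}$-measurable. Hence $\hat s_i$ has conditional mean zero and conditional fourth moment at most $C$. By (12), $\mathbb E\|u_i\|^2\le C\mu$ for all $i$. The elementary inequality

$$\|a+b\|^4\le\|a\|^4+4\|a\|^2a^\top b+8\|a\|^2\|b\|^2+3\|b\|^4,$$

with $a=(I-\mu H)u_{i-1}$ and $b=\mu\hat s_i$, then gives

$$\mathbb E\|u_i\|^4\le(1-\mu\nu)\mathbb E\|u_{i-1}\|^4+C\mu^3.$$

Thus $\mathbb E\|u_i\|^4\le C\mu^2$ for all $i$.

*Step 2: The agents track $u_i$.* The remainder $\Delta(y)=\nabla J(w^o+y)-Hy$ is $o(\|y\|)$ at the origin and is bounded by $2\delta\|y\|$ everywhere. For each $\varepsilon>0$ there is therefore a constant $C_\varepsilon$ with

$$\|\Delta(y)\|^2\le\varepsilon\|y\|^2+C_\varepsilon\|y\|^4.$$

By Step 1, $\sup_i\mathbb E\|\Delta(u_i)\|^2=o(\mu)$.

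Subtracting $u_i=T(u_{i-1})+\mu\Delta(u_{i-1})+\mu\hat s_i$ from (11), we find

$$c_i-u_i=\big[T(c_{i-1})-T(u_{i-1})\big]+\mu\big[b_{i-1}-\Delta(u_{i-1})\big]+\mu(\bar s_i-\hat s_i).$$

By Lemma 2, $\mathbb E\|b_i\|^2\le C\mu^2$. Since $1-\mathbb I_{k,i}\le\|\widetilde w_{k,i-1}\|^2/r^2$, Assumption 2 gives

$$\mathbb E\|\bar s_i-\hat s_i\|^2\le C\sum_k\mathbb E\|\widetilde w_{k,i-1}\|^2,$$

whose limit superior is $O(\mu)$. Estimate (12) now yields $\limsup_i\mathbb E\|c_i-u_i\|^2=o(\mu)$. Combining this with Lemmas 1 and 2, we conclude that

$$\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w^o-u_i\|^2=o(\mu).\tag{14}$$

*Step 3: Variance of $u_i$.* Because the noises are uncorrelated across agents,

$$N_i\triangleq\mathbb E\,\hat s_i\hat s_i^\top=K^{-2}\sum_k\mathbb E\big[\mathbb I_{k,i}R_{k,i}(w_{k,i-1})\big].$$

By Assumption 3,

$$\|\mathbb I_{k,i}R_{k,i}(w_{k,i-1})-R_k\|\le C\|\widetilde w_{k,i-1}\|^\theta+\mathbb I_{k,i}\|R_{k,i}(w^o)-R_k\|+(1-\mathbb I_{k,i})\|R_k\|.$$

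The middle term is bounded and tends to zero. Lemma 2, with the inequalities of Jensen and Markov, controls the other two. We obtain $\limsup_i\|N_i-R\|\le C\mu^{\theta/2}$.

Orthogonality in time gives

$$\mathbb E\|u_i\|^2=\mu^2\sum_{j=0}^{i-1}\operatorname{Tr}\big[(I-\mu H)^{2j}N_{i-j}\big].$$

Since $\|I-\mu H\|\le1-\mu\nu$, replacing each $N_{i-j}$ by $R$ causes an error whose limit superior is $O(\mu^{1+\theta/2})$. After this replacement, the right-hand side converges to

$$\mu\operatorname{Tr}\big[(2H-\mu H^2)^{-1}R\big]=\mu m+O(\mu^2).$$

The theorem follows from (14), the bound $\mathbb E\|u_i\|^2\le C\mu$, and the Cauchy–Schwarz inequality. $\square$

The centralized algorithm is the case of one agent with no compression, risk $J$, and limiting noise covariance $R$. Theorem 1 assigns it the same value $\frac\mu2\operatorname{Tr}(H^{-1}R)$, so the two strategies match to first order.

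## IV. Comparison with the Original Conditions

### A. Where the original statement holds

Without relative compression noise, all $\beta_k$ vanish and Condition G holds trivially. Otherwise, [1] assumes a second-moment bound with coefficients $\beta_{c,k}$, together with

$$\mathbb E\|x-\mathcal C_k(x)\|^4\le\beta_{c4,k}^4\|x\|^4+C\mu^4.$$

By Jensen's inequality, Property 1 then holds with $\beta_k=\beta_{c4,k}$.

For $K\ge2$, let $A=V\operatorname{diag}(1,\mathcal J)V^{-1}$ be the Jordan decomposition used in [1]. Put $\mathcal J'=I-\gamma(I-\mathcal J)$ and $\mathcal J''=I-\gamma\zeta(I-\mathcal J)$, and abbreviate

$$\kappa=\|V\|\|V^{-1}\|,\qquad\lambda=\|\mathcal J''\|,\qquad d=\|I-\mathcal J''\|=\zeta\|I-\mathcal J'\|,\qquad h=\|2I-\mathcal J'\|.$$

With $\beta_c=\max_k\beta_{c,k}$ and $\beta_{c4}=\max_k\beta_{c4,k}$, the four conditions numbered (14), (15), (27) and (28) in [1] read

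$$\lambda+4\kappa^2\beta_c^2d^2<1,\qquad\frac{2d^2}{1-\lambda}+2\kappa^2\beta_c^2\zeta^2(1+h^2)<1,\tag{15}$$

$$\lambda+128\kappa^4\beta_{c4}^4d^4<1,\qquad\frac{8d^4}{(1-\lambda)^3}+16\kappa^4\beta_{c4}^4\zeta^4(1+h^4)<1.\tag{16}$$

**Proposition 1.** *If $\zeta\ge2^{-5/4}$, then (16) implies $\Gamma_0<1$ for $\beta_k=\beta_{c4,k}$. Hence Theorem 1 contains the theorem of [1] in this range, even without (15).*

*Proof.* We have $d\ge1-\lambda>0$. Also $h\ge1$, because the eigenvalues of $\mathcal J'$ lie in the unit disc. Since $32\zeta^4\ge1$, the second inequality in (16) gives $8d+\kappa^4\beta_{c4}^4<1$. Therefore $d<1/8$ and $\kappa^2\beta_{c4}^2<1-4d$. The same inequality gives

$$\frac{d^4}{1-\lambda^2}\le\frac{d^4}{1-\lambda}<\frac{(1-\lambda)^2}8\le\frac{d^2}8.$$

Finally, $\|\Lambda_0\|\le\kappa(1+d)$ and $\|\Lambda_j\|\le\kappa d^2\lambda^{j-1}$ for $j\ge1$. It follows that

$$\Gamma_0\le\kappa^2\beta_{c4}^2\big[(1+d)^2+d^2/8\big]<(1-4d)(1+4d)\le1.\qquad\square$$

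### B. Where it fails

Consider the *scalar test problem*

$$J_k(w)=w^2/2,\qquad s_{k,i}=\pm1,\qquad\mathcal C_k(x)=(1\pm\beta_k)x,$$

where all signs are independent and fair. It satisfies Assumptions 1–3 and the assumptions of [1] on the risks, the noise and the compressors, with $\beta_{c,k}=\beta_{c4,k}=\beta_k$. Here $w^o=0$, $m=1/(2K)$ and $g_i=w_{i-1}-s_i$.

By (6), $x_i$ is determined before the compression signs of iteration $i$ are drawn. Since $\bar w_i=\bar x_i-\bar e_i$, we have

$$\frac1K\mathbb E\|w_i\|^2\ge\mathbb E\bar w_i^2=\mathbb E\bar x_i^2+\frac1{K^2}\mathbb E\|e_i\|^2.\tag{17}$$

**Proposition 2.** *Let $\zeta<2^{-5/4}$, $K=2$, $A=P$ and $\beta_1=\beta_2=1$. For sufficiently small $\gamma$, conditions (15) and (16) hold. Yet in the test problem, $\mathbb E\|w_i\|^2\to\infty$ for every $\mu>0$.*

*Proof.* Taking $V$ orthogonal, we have $\kappa=1$, $d=1-\lambda=\gamma\zeta$ and $h=1+\gamma$. The four conditions become

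$$4d<1,\qquad2d+2\zeta^2(1+h^2)<1,\qquad128d^3<1,\qquad8d+16\zeta^4(1+h^4)<1.$$

They hold for small $\gamma$ because $32\zeta^4<1$. For instance, $\gamma=\zeta=1/4$ satisfies all four.

The matrix $S=D+\mu(I-D/\zeta)$ is symmetric and positive semidefinite, and (7) becomes

$$\zeta\chi_i=(I+S)e_{i-1}-Sx_{i-1}+\mu s_i.$$

The three terms on the right are orthogonal. Therefore

$$\mathbb E\|e_i\|^2=\mathbb E\|\zeta\chi_i\|^2\ge\mathbb E\|e_{i-1}\|^2+2\mu^2,$$

and (17) shows divergence. $\square$

The reason for the failure is that (15) and (16) let a small $\zeta$ offset any compression variance. In algorithm (2), however, the stored error re-enters the compressor undamped. Our last result identifies the exact boundary.

**Proposition 3.** *Let $A$ satisfy (3), and let $\gamma$, $\zeta$ and the $\beta_k$ be such that $\rho(\Gamma)\ge1$. Then (1) fails for the test problem.*

*Proof.* Suppose that (1) holds, and take $\mu$ small. The recursion

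$$\bar x_i=(1-\mu)\bar x_{i-1}+\mu\bar e_{i-1}+\mu\bar s_i$$

has orthogonal terms, so $\liminf_i\mathbb E\bar x_i^2\ge\mu/(2K)$. By (17), $\limsup_i\mathbb E\|e_i\|^2=o(\mu)$.

Substituting $g_i=w_{i-1}-s_i$ into (9) gives

$$\zeta\chi_i=y_i-\mu\sum_{j\ge0}Q_jw_{i-1-j},\qquad y_i=\sum_{j\ge0}\big(\Lambda_je_{i-1-j}+\mu Q_js_{i-j}\big).$$

In the limit superior, $y_i$ has mean square $o(\mu)$ and the other term has mean square $O(\mu^3)$. Their cross term is therefore $o(\mu^2)$.

All the scalars $e_{k,i}$ and $s_{k,i}$ are mutually orthogonal, $Q_0=I$, and $\mathbb Ee_{k,i}^2=\beta_k^2\,\mathbb E(\zeta\chi_{k,i})^2$. By Fatou's lemma, the finite numbers $q_k=\liminf_i\mathbb Ee_{k,i}^2$ satisfy

$$q_k\ge[\Gamma q]_k+(1-o(1))\beta_k^2\mu^2.$$

By the Perron–Frobenius theorem, there is a nonzero vector $p\ge0$ with $p^\top\Gamma=\rho(\Gamma)p^\top$. We have $\sum_kp_k\beta_k^2>0$, since otherwise $p^\top\Gamma=0$. Weighting the last inequality by $p_k$ and summing gives $p^\top q>\rho(\Gamma)\,p^\top q\ge p^\top q$ for small $\mu$, a contradiction. $\square$

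Thus, for given $A$, $\gamma$, $\zeta$ and $\{\beta_k\}$, and with independent compression, formula (1) holds for all problems satisfying Property 1 and Assumptions 1–3 if and only if $\rho(\Gamma)<1$.
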